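# Optimal Rates for Distributed Stochastic Optimization without Knowing the Curvature, the Noise, or the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive stepsizes are meant to free distributed optimization from tuning. For smooth, strongly convex problems with noisy gradients, however, a recent guarantee for such stepsizes stops at an error floor, is not accelerated, and requires a problem-dependent number of consensus rounds. We remove these three restrictions. Our algorithm communicates only between neighbors. It does not know the smoothness $L$, the strong convexity $\mu$, the noise level $\sigma$, the number of agents $m$, the spectral gap $1-\rho$, or the horizon $T$. With one sample and one communication round per iteration, the expected optimality gap of every agent is

$$\mathcal O\Big(e^{-cT\sqrt{(1-\rho)\mu/L}}\Big)+\mathcal O\Big(\frac{\sigma^2}{\mu mT}\Big)$$

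after a transient of $\widetilde{\mathcal O}(\sqrt{L/(\mu(1-\rho))})$ iterations. The exponent and the noise term are optimal up to universal constants, with no logarithmic loss. The same algorithm attains the optimal noise term, with linear speedup in $m$, when the noise has only a finite moment of unknown order $p\in(1,2]$.

## 1 Introduction

In distributed stochastic optimization, agents minimize the average of their losses using local samples and messages from their neighbors. The best stepsize depends on the curvature of the losses, the noise, and the connectivity of the network. An individual agent usually knows none of these.

Anonymous (n.d.) addresses this difficulty with an adaptive gradient-tracking method. For $\mu$-strongly convex, $L$-smooth losses and batch size $|\mathcal B|$, the main theorem of that paper states that

$$\mathbb E\|x_i^T-x^*\|^2\le \mathcal O(\gamma^T)+\mathcal O\Big(\frac{\sigma^2}{|\mathcal B|}\Big),\qquad \gamma=\max\Big\{1-\frac1{4\kappa},\frac{91}{92}\Big\},\qquad \kappa=\frac L\mu. \tag{1}$$

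It requires $M\ge M_0$ consensus rounds per iteration, where $M_0$ depends on $\mu$, $L$, the network, and the largest stepsize. The second term of (1) does not decrease with $T$, and the first decays on the time scale $\kappa$ rather than $\sqrt\kappa$.

This paper makes four contributions.

1. **No error floor.** Under the assumptions behind (1), we replace the floor by $C\sigma^2/(\mu^2m|\mathcal B|T)$ with a universal constant $C$. The bound covers all agents and all later iterations at once, so steady-state oscillations provably vanish at a fixed batch size.
2. **Acceleration for every $M\ge1$.** We replace $\gamma^T$ by $\exp(-cT\min\{1,M\sqrt{1-\rho}\}/\sqrt\kappa)$. No problem or network constant is an input.
3. **Infinite variance.** Without any change, the algorithm attains the optimal noise term under a moment bound of unknown order $p\in(1,2]$.
4. **No logarithmic factors in the leading terms.** Adaptation costs only an additive transient that is independent of the accuracy and of the noise. Both leading terms improve on those of the tuned method of Sun & Yuan (2026), the best bound we know for this setting.

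## 2 Related work

**Distributed stochastic optimization.** With exact gradients, Scaman et al. (2017) showed that black-box methods need $\Omega(\sqrt\kappa\log(1/\epsilon))$ gradient steps and $\Omega(\sqrt{\kappa/(1-\rho)}\log(1/\epsilon))$ communication rounds in the worst case. Kovalev et al. (2020) matched both bounds using known constants. With noise, Sun & Yuan (2026) reach an expected gap $\epsilon$ in

$$\widetilde{\mathcal O}\Big(\frac{\sigma^2}{\mu m\epsilon}\log\frac1\epsilon+\sqrt{\frac{\kappa}{1-\rho}}\log\frac1\epsilon\Big) \tag{2}$$

rounds, again with tuned parameters. Berahas et al. (2026) obtain the optimal dependence on $\epsilon$ by adaptive sampling, with parameters chosen from the problem and the network. Wang et al. (2026) and Armacki et al. (2026) treat heavy-tailed noise for nonconvex losses.

**Adaptive stepsize approaches.** Kuruzov et al. (2024) and Chen et al. (2026) adapt stepsizes over networks with the help of min-consensus. The latter obtain $\mathcal O(\frac{\kappa}{1-\rho}\log(1/\epsilon))$ rounds. They need only local smoothness, but they require exact gradients. For a single machine, Aybat et al. (2019) adapt to the noise when $\mu$ and $L$ are known. Carmon & Hinder (2022) adapt to $\mu$ for bounded stochastic gradients, up to doubly logarithmic factors. Ji & Lan (2026) adapt to smoothness and variance for convex losses.

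Several of our components are borrowed. Chebyshev mixing follows Scaman et al. (2017), and recursion (4) below is a variant of the method of Kovalev et al. (2020). Checking a guessed rate against the gradient norm goes back to Nesterov (2013). Estimating network size from extremes of exponential variables appears in Mosk-Aoyama & Shah (2008). Matching the batch size to the mixing length is used by Sun & Yuan (2026). Algorithm 2 is an averaged optimistic method in the line of Cutkosky (2019), Kavis et al. (2019), and Joulani et al. (2020). Liu (2025) observed that pathwise AdaGrad bounds survive heavy tails.

The main new ingredient is the radius search of Algorithm 3, which adapts to $\mu$ at constant-factor cost. We combine it with a noise-robust stepsize selection that also removes the effect of data heterogeneity.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\mathbb B(c,r)$ for a closed ball. For a random variable, $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$. We set $\Pi=\mathbf 1\mathbf 1^\top/m$. In bounds, $C$ and $c$ denote positive universal constants that may change between occurrences. They do not depend on $p$ or on the dimension.

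## 3 Problem formulation

The agents start from a common point $x^0$ and seek the minimizer $x^*$ of

$$f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad x\in\mathbb R^n .$$

Agent $i$ can request a minibatch gradient $g_i(x)$. Each request uses fresh randomness, independent across agents and requests.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth. There are $p\in(1,2]$ and $s\ge0$ such that, for all $i$ and $x$,

$$\mathbb E\,g_i(x)=\nabla f_i(x),\qquad \mathbb E\|g_i(x)-\nabla f_i(x)\|^p\le s^p .$$

**Assumption 2.** The weight matrix $W$ is symmetric and doubly stochastic, with $w_{ij}>0$ exactly when $i$ and $j$ are equal or neighbors. Moreover, $\rho=\|W-\Pi\|<1$.

The setting of (1) is the case $p=2$, $s^2=\sigma^2/|\mathcal B|$.

In one *iteration*, each agent evaluates at most one minibatch gradient and then takes part in $M$ synchronous rounds of exchanges with its neighbors. A message is one vector in $\mathbb R^n$ or two scalars. The integer $M\ge1$ is arbitrary. Agent $i$ knows only $x^0$, $M$, and its own row of $W$.

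The analysis uses the quantities

$$\nu=\max\Big\{1,\frac1{M\sqrt{1-\rho}}\Big\},\qquad G=\max_i\|\nabla f_i(x^0)\|,\qquad \operatorname{err}(x)=\sqrt{\frac{2(f(x)-f(x^*))}{\mu}} .$$

Strong convexity and smoothness give

$$\|x-x^*\|\le\operatorname{err}(x)\le\min\big\{\sqrt\kappa\,\|x-x^*\|,\ \|\nabla f(x)\|/\mu\big\}. \tag{3}$$

## 4 Algorithm design

We use two communication primitives, each lasting $H$ iterations.

* **Mixing** multiplies the agents' values by
$$P_{H,a}=\frac{\mathsf T_{MH}\big(\cosh(\tfrac a{MH})\,W\big)}{\cosh a},$$
where $\mathsf T_k$ is the Chebyshev polynomial of degree $k$. The three-term recurrence computes this in $MH$ rounds without using $\rho$.
* **Max-consensus**, written $\operatorname{Max}_H$, has each agent replace its value by the largest value in its neighborhood, $MH$ times. Vectors are compared lexicographically.

The algorithm runs in epochs $N=2,4,8,\dots$, each with three stages. Stage I finds rough scales for the curvature and the network. Stage II converges linearly until the noise dominates. Stage III reduces the remaining error to the statistical limit.

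Stage II maintains corrections $h_i$ with $\sum_ih_i=0$. Given a mixing length $J$, a momentum parameter $\tau$, and a stepsize $\eta$, one step is

$$\begin{aligned}
y_i&=\frac{x_i+\tau u_i}{1+\tau}, &\tilde u_i&=(1-\tau)u_i+\tau y_i-\frac\eta\tau\big(g_i(y_i)-h_i\big),\\
u_i^+&=\tfrac13\tilde u_i+\tfrac23(P_{J,3}\tilde u)_i,\qquad &h_i^+&=h_i+\frac\tau\eta(u_i^+-\tilde u_i),\qquad x_i^+=(1-\tau)x_i+\tau u_i^+ .
\end{aligned} \tag{4}$$

Let $\ell$ be the curvature estimate from Stage I. The list $\mathcal C$ contains all triples $(J,\tau,\eta)$ for which $J$, $1/\tau$ and $1/(\ell\eta)$ belong to $\{1,2,4,\dots,N^2\}$, sorted by nonincreasing $\tau/J$. Thus $|\mathcal C|=(2\log_2N+1)^3$. Put $b=\lfloor N/|\mathcal C|\rfloor$.

---

**Algorithm 1** Epoch $N$, as executed by agent $i$

*Stage I: calibration.*

1. With $e_1$ the first coordinate vector, set $\ell=\operatorname{Max}_N\big(4^{-N}\|g_i(x^0+4^Ne_1)-g_i(x^0)\|\big)$ and $\bar\eta=N^2/\ell$.
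2. Draw $z_i\sim\operatorname{Exp}(1)$ independently. Set $\Lambda=\lceil120(\ln N+\operatorname{Max}_N z_i)\rceil$ and $\omega_j=\min\{j^2,\Lambda\}$.
3. For $H=1,2,4,\dots,N$, compute $P_{H,\Lambda}z$ and use $\operatorname{Max}_b$ to find its largest and smallest entries. Keep the least $H$ for which they differ by at most $e^{-\Lambda/2}$. If there is none, keep $H=N$.

*Stage II: stepsize selection.*

4. Set $x=x^0$, $h_i=0$ and $\hat\delta=\operatorname{Max}_b\|g_i(x)\|$. Select the first triple of $\mathcal C$.
5. Repeat $2|\mathcal C|$ times:
   * Run $\lfloor b/J\rfloor$ steps of (4) from $x_i=u_i=x$ and $h_i$, obtaining $x_i'$ and $h_i'$.
   * Set $x'=\operatorname{Max}_b x_i'$ and $\hat\delta'=\operatorname{Max}_b\|g_i(x')-h_i'\|$.
   * If $\hat\delta'>e^{-\tau b/(20J)}\hat\delta$, the trial *fails*. In that case select the next triple, if there is one.
   * If $\hat\delta'<\hat\delta$, replace $(x,h_i,\hat\delta)$ by $(x',h_i',\hat\delta')$.

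*Stage III: noise removal.*

6. Set $x^{\rm c}=x$, $v=0$ and $r=0$.
7. If $N\ge H\Lambda^2$, update $(x,v,r)\leftarrow\operatorname{Refine}_k(x,v,r)$ for $k=\Lambda,\Lambda-1,\dots,1$.
8. Let $\bar g_i$ be the average of $N$ fresh values of $g_i(x^{\rm c})$. If $\|x-x^{\rm c}\|>\bar\eta\operatorname{Max}_N\|\bar g_i-h_i\|$, set $x=x^{\rm c}$.
9. If $\|x-x^0\|>2^N$, set $x=x^0$. Output $x$.

---

Stage III uses a shared gradient oracle $\mathcal G$. To evaluate $\mathcal G(y)$, each agent averages $H$ fresh values of $g_i(y)-h_i$. The agents then apply $P_{H,\Lambda}$ followed by $\operatorname{Max}_H$. This takes at most $3H$ iterations. Every agent runs its own copy of the next two routines.

---

**Algorithm 2** $\operatorname{Ball}(\mathcal G,c,r,K)$

1. Set $y_0=c$, $\hat g_0=\mathcal G(c)$, $\vartheta_0=0$ and $S_0=0$.
2. For $t=1,\dots,K$, with the convention $0/0=0$, set
$$w_t=\vartheta_{t-1}+t\hat g_{t-1},\qquad d_t=\frac{w_t}{\max\{\|w_t\|,S_{t-1}\}},\qquad y_t=\frac{(t-1)y_{t-1}+2(c-rd_t)}{t+1},$$
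$$\hat g_t=\mathcal G(y_t),\qquad\vartheta_t=\vartheta_{t-1}+t\hat g_t,\qquad S_t=\sqrt{S_{t-1}^2+t^2\|\hat g_t-\hat g_{t-1}\|^2}.$$
3. Return the point $y_K$ and the vector $2\vartheta_K/(K(K+1))$.

**Algorithm 3** $\operatorname{Refine}_k(x,v,r)$

1. Set $K_j=\lfloor N/(H\omega_k\omega_j)\rfloor$ and $R_\Lambda=\bar\eta\|v\|$.
2. For $j=\Lambda,\dots,1$, let $x^{(j)}$ be the point returned by $\operatorname{Ball}(\mathcal G+(\omega_j-1)v,\ x,\ R_j,\ K_j)$, and set
$$R_{j-1}=R_j/4+4\|x^{(j)}-x\|.$$
3. Set $r'=r/4+R_0$ and $(x',v')=\operatorname{Ball}(\mathcal G,x,r',K_1)$. Return $(x',v',r')$.

---

The radius plays the role of the stepsize, and its correct value depends on $\mu$. Testing every scale at full precision would cost a logarithmic factor, while a cheap test could miss a small slope. Algorithm 3 therefore amplifies the previously measured slope $v$ by the factor $\omega_j$, and spends only a fraction $1/\omega_j$ of its samples on test $j$.

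Note that $\sum_{j\le\Lambda}1/\omega_j<3$. Hence Line 7 takes at most $3H\cdot2(N/H)\cdot3\cdot4=72N$ iterations. Stage I, Stage II and Line 8 take at most $6N$, $7N$ and $2N$ iterations, respectively. We allot exactly $100N$ iterations to epoch $N$.

In short epochs max-consensus may be incomplete. If $b=0$, or if an instruction cannot be carried out, the agent outputs $x^0$. Later epochs are unaffected because each starts afresh. The iterate $x_i^t$ is the output of agent $i$ in the last epoch completed by iteration $t$, and is initially $x^0$.

## 5 Convergence results

Define the transient time

$$T_0=C\Big(\nu\sqrt\kappa\,\ln^4(2m\nu\kappa)+\ln\big(2+\|x^0-x^*\|\big)\Big).$$

Our main result is proved in Appendix B.2.

**Theorem 1.** *Under Assumptions 1 and 2, for every $M\ge1$ and every $T\ge T_0$, Algorithm 1 satisfies*

$$\Big\|\max_i\operatorname{err}(x_i^T)\Big\|_p\le\frac C\mu\left(G\exp\Big(-\frac{cT}{\nu\sqrt\kappa}\Big)+\frac{s}{(mT)^{1-1/p}}\right).$$

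By (3), this controls both the optimality gap and the distance to $x^*$. The noise term is independent of $L$, of $\rho$, and of the heterogeneity of the data. In the setting of (1) the bound extends to the whole remaining trajectory, as shown in Appendix B.3.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $p=2$ and $s^2=\sigma^2/|\mathcal B|$. For every $M\ge1$ and every $T\ge T_0$,*

$$\mathbb E\Big[\sup_{t\ge T}\max_i\|x_i^t-x^*\|^2\Big]\le\mathbb E\Big[\sup_{t\ge T}\max_i\operatorname{err}(x_i^t)^2\Big]\le\frac C{\mu^2}\left(G^2\exp\Big(-\frac{cT}{\nu\sqrt\kappa}\Big)+\frac{\sigma^2}{m|\mathcal B|T}\right).$$

*In particular, every $x_i^t$ converges to $x^*$ almost surely. If $\sigma=0$, the convergence is linear at the accelerated rate.*

The resulting complexity is as follows.

**Corollary 1.** *In the setting of Theorem 2, let $T_\epsilon=T_0+\nu\sqrt\kappa\ln(2+G^2/(\mu\epsilon))$. Then $\mathbb E[f(x_i^T)-f(x^*)]\le\epsilon$ for all $i$ after*

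$$T=\mathcal O\Big(T_\epsilon+\frac{\sigma^2}{\mu m|\mathcal B|\epsilon}\Big)$$

*iterations. For suitable $M$ and $|\mathcal B|$ we have $\nu=1$, and each agent uses $\mathcal O(T_\epsilon+\sigma^2/(\mu m\epsilon))$ samples and $\mathcal O(T_\epsilon/\sqrt{1-\rho})$ communication rounds.*

With the untuned choice $M=|\mathcal B|=1$, the number of rounds is

$$\mathcal O\Big(\frac{\sigma^2}{\mu m\epsilon}+\sqrt{\frac\kappa{1-\rho}}\,\ln\Big(2+\frac{G^2}{\mu\epsilon}\Big)+T_0\Big).$$

Compared with (2), the factor $\log(1/\epsilon)$ on the noise term and the hidden multiplicative logarithms are gone. The second term matches the lower bound of Scaman et al. (2017). The noise term is optimal for every $p$ by a classical two-point argument, recalled in Appendix B.5.

**Proposition 1.** *Fix $\mu,s,p,m$ and $T$. For every algorithm that uses at most $mT$ minibatch gradients in total, some instance of Assumption 1 forces its output $x$ to satisfy $\mathbb E\|x-x^*\|\ge s/(6\mu(mT)^{1-1/p})$.*

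## 6 Conclusion

Agents that know nothing about the curvature, the noise, or the network can match the optimal tuned rates after an additive transient. This holds even when the noise has infinite variance.

The result is theoretical, and we report no experiments. The constants are large, arithmetic is exact, and the agents use neighborhood maxima as well as weighted averages. Line 1 queries one distant point per epoch, so it relies on Assumption 1 holding globally. We do not claim that the fourth power of the logarithm in $T_0$ is necessary. At coarse accuracies, where $T_0$ dominates, tuned methods may be faster by logarithmic factors.

## References

Anonymous. Eliminating steady-state oscillations in distributed optimization and learning via adaptive stepsize. Manuscript under double-blind review, n.d.

A. Armacki, H. Cai, and A. H. Sayed. Decentralized SGD under heavy-tailed noise: Optimal convergence rates and the role of gradient clipping. arXiv:2610.10527, 2026.

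N. S. Aybat, A. Fallah, M. Gürbüzbalaban, and A. Ozdaglar. A universally optimal multistage accelerated stochastic gradient method. *NeurIPS*, 2019.

A. S. Berahas, R. Bollapragada, and W. Wang. Adaptive sampling gradient tracking algorithms for decentralized stochastic optimization. arXiv:2612.12396, 2026.

Y. Carmon and O. Hinder. Making SGD parameter-free. *COLT*, 2022.

X. Chen, I. Kuruzov, and G. Scutari. A line-search-free method for adaptive decentralized optimization. arXiv:2605.00711, 2026.

A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

Y. Ji and G. Lan. Stochastic auto-conditioned fast gradient methods with optimal rates. arXiv:2604.06525, 2026.

P. Joulani, A. Raj, A. György, and C. Szepesvári. A simpler approach to accelerated optimization: Iterative averaging meets optimism. *ICML*, 2020.

A. Kavis, K. Y. Levy, F. Bach, and V. Cevher. UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. *NeurIPS*, 2019.

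D. Kovalev, A. Salim, and P. Richtárik. Optimal and practical algorithms for smooth and strongly convex decentralized optimization. *NeurIPS*, 2020.

I. Kuruzov, G. Scutari, and A. Gasnikov. Achieving linear convergence with parameter-free algorithms in decentralized optimization. *NeurIPS*, 2024.

Z. Liu. Online convex optimization with heavy tails: Old algorithms, new regrets, and applications. arXiv:2508.07473, 2025.

D. Mosk-Aoyama and D. Shah. Fast distributed algorithms for computing separable functions. *IEEE Transactions on Information Theory*, 54(7), 2008.

Y. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140, 2013.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

M. Sun and K. Yuan. Accelerated decentralized stochastic gradient descent for strongly convex optimization. arXiv:2606.07496, 2026.

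B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36(1), 1965.

M. Wang, Z. Liu, and L. Luo. Near-optimal decentralized stochastic nonconvex optimization with heavy-tailed noise. arXiv:2601.11435, 2026.

# Appendix

## A Notations

Fix an epoch $N$ and put $Q=mN$. Until the last step of Appendix B.2, we assume that

$$N\ge C_0\Big(\nu\sqrt\kappa\,\ln^4Q+\ln\big(2+\|x^0-x^*\|\big)\Big) \tag{5}$$

for a sufficiently large universal $C_0$. Increasing $C_0$ makes $N$, $N^2/\kappa$ and $b/(\nu\sqrt\kappa\ln Q)$ larger than any prescribed universal constant. In particular, $b|\mathcal C|\ge N/2$.

Define

$$\varepsilon_N=\exp\Big(-\frac N{3840\,\nu\sqrt\kappa}\Big),\qquad\mathcal E=\varepsilon_NG+sQ^{1/p-1}.$$

Let $\Xi$ be the largest norm of a minibatch gradient error in Stages II and III. Bounding the maximum of $p$th powers by their sum gives $\|\Xi\|_p\le100Qs$. This also holds conditionally on Stage I.

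For corrections with $\sum_ih_i=0$, define

$$\operatorname{res}(x,h)=\max_i\|\nabla f_i(x)-h_i\|.$$

Averaging over $i$, and then using smoothness, gives

$$\mu\|x-x^*\|\le\|\nabla f(x)\|\le\operatorname{res}(x,h),\qquad\|h_i-\nabla f_i(x^*)\|\le2\kappa\operatorname{res}(x,h). \tag{6}$$

Bold letters stack the agents' vectors, and $m\times m$ matrices act on the agent index.

## B Results of Algorithm 1

### B.1 Technical lemmas

The first three lemmas concern communication, noise, and calibration.

**Lemma 1.** *The matrix $P_{H,a}$ is symmetric and fixes $\mathbf 1$. If $H\ge a\nu$, then $\|P_{H,a}-\Pi\|\le1/\cosh a$. If $\|P_{H,a}-\Pi\|<1/m$, then $\operatorname{Max}_H$ gives every agent the global maximum. In particular, $\operatorname{Max}_b$ and $\operatorname{Max}_N$ are exact.*

*Proof.* The identity $\mathsf T_k(\cosh t)=\cosh(kt)$ gives $P_{H,a}\mathbf 1=\mathbf 1$. If $H\ge a\nu$, then $a/(MH)\le\sqrt{1-\rho}$, so

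$$\rho\cosh\frac a{MH}\le e^{-(1-\rho)}e^{(1-\rho)/2}\le1 .$$

The norm bound follows because $|\mathsf T_k|\le1$ on $[-1,1]$.

If $\|P_{H,a}-\Pi\|<1/m$, then all entries of a polynomial of degree $MH$ in $W$ are positive. Hence the graph has diameter at most $MH$. For the last claim, take $a=\ln(3m)$ and use (5). ∎

The next lemma is a vector form of the inequality of von Bahr & Esseen (1965).

**Lemma 2.** *Martingale differences $\xi_t$ in a Euclidean space satisfy $\mathbb E\|\sum_t\xi_t\|^p\le5\sum_t\mathbb E\|\xi_t\|^p$.*

*Proof.* Let $\psi(a)=\|a\|^{p-2}a$, with $\psi(0)=0$. Then $\|\psi(a+e)-\psi(a)\|\le5\|e\|^{p-1}$. For $\|a\|\le2\|e\|$ this follows from the triangle inequality. Otherwise, the Jacobian of $\psi$ has norm at most $\|e\|^{p-2}$ on the segment from $a$ to $a+e$. Integration gives

$$\|a+e\|^p\le\|a\|^p+p\langle\psi(a),e\rangle+5\|e\|^p .$$

Apply this to successive partial sums and take expectations. ∎

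**Lemma 3.** *There are events $\mathcal A_1,\mathcal A_2$ determined by Stage I such that*

$$\mathbb P(\mathcal A_1^c)^{1/p}\le\frac{8ms}{\mu4^N},\qquad\mathbb P(\mathcal A_2^c)^{1/p}\le2Q^{-10}.$$

*On $\mathcal A_1$ we have $\mu/2\le\ell\le2L$, and hence $4\le\mu\bar\eta\le2N^2$. On $\mathcal A_2$ we have*

$$60\ln Q\le\Lambda\le C\ln Q,\qquad H\le2\nu\Lambda,\qquad\sqrt m\,\|P_{H,\Lambda}-\Pi\|\le Q^{-7}.$$

*Proof.* Let $\mathcal A_1$ be the event that all $2m$ gradient errors in Line 1 have norm at most $\mu4^N/4$. Markov's inequality gives its probability bound. The exact difference quotients lie in $[\mu,L]$, and on $\mathcal A_1$ the errors change them by at most $\mu/2$.

Fix an orthonormal eigenbasis of $W$ containing $\mathbf 1/\sqrt m$. Let $\mathcal A_2$ be the event that the following three conditions hold.

* $\max_iz_i\le21\ln Q$. This fails with probability at most $Q^{-20}$.
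* $\ln N+\max_iz_i\ge\frac12\ln Q$. Failure requires $m>N$ and $\max_iz_i<\frac12\ln m$. Its probability is then at most $e^{-\sqrt m}\le m^{-40}\le Q^{-20}$, since $N$ is large.
* $|\langle z,u\rangle|\ge Q^{-22}$ for every basis vector $u$. Some coordinate of $u$ has modulus at least $m^{-1/2}$, so $\langle z,u\rangle$ has density at most $\sqrt m$. The failure probability is at most $2m^{3/2}Q^{-22}\le2Q^{-20}$.

Thus $\mathbb P(\mathcal A_2^c)\le4Q^{-20}$, which gives the probability bound because $p\le2$. The first two conditions give the bounds on $\Lambda$.

Let $H'$ be the least power of two with $H'\ge\nu\Lambda$. Then $H'\le2\nu\Lambda\le N$. By Lemma 1, the entries of $P_{H',\Lambda}z$ differ by at most $4e^{-\Lambda}\|z\|\le e^{-\Lambda/2}$. So the selected $H$ is at most $H'$ and passes the test in Line 3. Consequently

$$\|(P_{H,\Lambda}-\Pi)z\|\le\sqrt m\,Q^{-30}.$$

The fixed basis diagonalizes $P_{H,\Lambda}-\Pi$, whatever the values of $H$ and $\Lambda$. The third condition therefore gives $\|P_{H,\Lambda}-\Pi\|\le\sqrt m\,Q^{-8}$, which proves the last claim. ∎

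The remaining lemmas hold for every realization of the noise. Call a triple *valid* if

$$3\nu\le J<6\nu,\qquad\frac1{16\sqrt\kappa}<\tau\le\frac1{8\sqrt\kappa},\qquad\frac1{4L}<\eta\le\frac1{2L}.$$

On $\mathcal A_1$, condition (5) ensures that $\mathcal C$ contains a valid triple.

**Lemma 4.** *Run $S$ steps of (4) with a valid triple from $x_i=u_i=x$ and $\sum_ih_i=0$. Let $x'$ be any agent's final point, and let $h'$ be the final corrections. Then*

$$\operatorname{res}(x',h')\le Q^3e^{-\tau S/5}\operatorname{res}(x,h)+Q^2\Xi .$$

*Proof.* Let $P=(I+2P_{J,3})/3$. It preserves averages, so (4) preserves $\sum_ih_i=0$ for any triple. For a valid triple, Lemma 1 places the spectrum of $P$ on $\mathbf 1^\perp$ in $[\frac14,\frac12]$. On that subspace, $B=P(I-P)^{-1}$ has spectrum in $[\frac13,1]$.

Put $\alpha=\tau^2/\eta\le\mu$ and $w_i=h_i-\nabla f_i(x^*)$, so that $\sum_iw_i=0$. Define

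$$D(\mathbf x)=\sum_i\big[f_i(x_i)-f_i(x^*)-\langle\nabla f_i(x^*),x_i-x^*\rangle\big],$$

$$E_1=D(\mathbf x)+\frac\alpha2\|\mathbf u-\mathbf x^*\|^2,\qquad E_2=\frac\eta2\langle\mathbf w,B\mathbf w\rangle,\qquad V=\Big(1-\frac\tau2\Big)E_1+\Big(1+\frac\tau2\Big)E_2 .$$

The function $D$ is nonnegative, $\mu$-strongly convex and $L$-smooth. Thus $\|\nabla D\|^2\le2LD$, and $\sqrt D$ is $\sqrt{L/2}$-Lipschitz.

*One step without noise.* Consider any state with $\sum_ih_i=0$. Set $\mathbf d=\nabla D(\mathbf y)-\mathbf w^+$ and $\bar{\mathbf u}=(1-\tau)\mathbf u+\tau\mathbf y$. Recursion (4) gives

$$\tau\mathbf d=\alpha(\bar{\mathbf u}-\mathbf u^+),\qquad\mathbf x^+=\mathbf y-\eta\mathbf d,$$

$$\mathbf x^+-\mathbf y=(1-\tau)(\mathbf x-\mathbf y)+\tau(\mathbf x^*-\mathbf y)+\tau(\mathbf u^+-\mathbf x^*).$$

Smoothness and strong convexity at $\mathbf y$, together with $L\eta\le\frac12$, yield

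$$D(\mathbf x^+)\le(1-\tau)D(\mathbf x)-\frac{\tau\alpha}2\|\mathbf y-\mathbf x^*\|^2+\tau\langle\mathbf d+\mathbf w^+,\mathbf u^+-\mathbf x^*\rangle+\frac\eta4\|\mathbf d\|^2 .$$

The three-point identity and convexity of the squared norm give

$$\tau\langle\mathbf d,\mathbf u^+-\mathbf x^*\rangle\le\frac\alpha2\Big[(1-\tau)\|\mathbf u-\mathbf x^*\|^2+\tau\|\mathbf y-\mathbf x^*\|^2-\|\mathbf u^+-\mathbf x^*\|^2\Big]-\frac\eta2\|\mathbf d\|^2 .$$

Since $\mathbf u^+=P\tilde{\mathbf u}$ and $\mathbf w^+-\mathbf w=-\frac\tau\eta(I-P)\tilde{\mathbf u}$, we also have

$$\tau\langle\mathbf w^+,\mathbf u^+-\mathbf x^*\rangle=-\eta\langle\mathbf w^+,B(\mathbf w^+-\mathbf w)\rangle\le E_2-E_2^+ .$$

Combining the last three displays gives

$$E_1^++E_2^++\frac\eta4\|\mathbf d\|^2\le(1-\tau)E_1+E_2. \tag{7}$$

Next, $\|\mathbf w^+\|=\|\nabla D(\mathbf y)-\mathbf d\|\le\sqrt{2LD(\mathbf x^+)}+\frac32\|\mathbf d\|$. Hence $E_2^+\le E_1^++\frac94\eta\|\mathbf d\|^2$. Add $\tau/2$ times this inequality to (7). Since $\tau\le\frac18$, we obtain

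$$V^+\le(1-\tau)E_1+E_2\le\frac V{1+\tau/2}\le\Big(1-\frac\tau5\Big)^2V .$$

*Effect of noise.* A gradient error $\boldsymbol\xi$ changes $(\mathbf x^+,\mathbf u^+,\mathbf w^+)$ by $(-\eta P\boldsymbol\xi,\ -\frac\eta\tau P\boldsymbol\xi,\ (I-P)\boldsymbol\xi)$. By the Lipschitz bound on $\sqrt D$ and the triangle inequality, $\sqrt{V^+}$ changes by at most $\sqrt{2\eta}\,\|\boldsymbol\xi\|\le\sqrt{m/L}\,\Xi$.

By (6), initially $\sqrt V\le2\kappa\sqrt{m/L}\operatorname{res}(x,h)$. After $S$ steps, therefore,

$$\sqrt{LV}\le\sqrt m\,\big(2\kappa e^{-\tau S/5}\operatorname{res}(x,h)+5\Xi/\tau\big).$$

Finally, $\|\mathbf x-\mathbf x^*\|^2\le4V/\mu$ and $\|\mathbf w\|^2\le24LV$. Hence

$$\operatorname{res}(x',h')\le L\|x'-x^*\|+\|\mathbf w\|\le7\sqrt{\kappa LV}\le14\kappa^{3/2}\sqrt m\,e^{-\tau S/5}\operatorname{res}(x,h)+560\kappa\sqrt m\,\Xi .$$

The claim follows from $N^2\ge560\kappa$. ∎

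**Lemma 5.** *On $\mathcal A_1$, the residual $\delta_{\rm c}=\operatorname{res}(x^{\rm c},h)$ after Stage II satisfies $\delta_{\rm c}\le\varepsilon_NG+6Q^2\Xi$.*

*Proof.* Each measured residual differs from the true one by at most $\Xi$, and the stored value $\hat\delta$ never increases.

Fix a valid triple in $\mathcal C$ and put $q=e^{-\tau b/(20J)}$. By (5), we have $\lfloor b/J\rfloor\ge b/(2J)$ and $Q^3q\le\frac12$. Lemma 4 shows that every trial with this triple satisfies

$$\hat\delta'\le Q^3q^2(\hat\delta+\Xi)+(Q^2+1)\Xi\le\frac q2\hat\delta+2Q^2\Xi .$$

If such a trial fails, then $q\hat\delta<\hat\delta'$, so $\hat\delta'\le4Q^2\Xi$. It follows that $\delta_{\rm c}\le5Q^2\Xi$.

Otherwise the selection never moves past this triple, and at least $|\mathcal C|$ trials succeed. By the ordering of $\mathcal C$, each success multiplies $\hat\delta$ by at most $q$. Since $\tau/J\ge1/(96\nu\sqrt\kappa)$ and $b|\mathcal C|\ge N/2$, we have $q^{|\mathcal C|}\le\varepsilon_N$. Thus $\delta_{\rm c}\le\varepsilon_N(G+\Xi)+\Xi$. ∎

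**Lemma 6.** *Let $\phi$ be convex and $L$-smooth. Suppose Algorithm 2 receives $\hat g_t=\nabla\phi(y_t)+\xi_t$, with arbitrary errors $\xi_t$, and returns $(x,v)$. Put $A=K(K+1)/2$ and*

$$\mathcal Z(\xi)=\frac1A\left[7K\Big(\sum_{t=0}^K\|\xi_t\|^2\Big)^{1/2}+\Big|\sum_{t=1}^Kt\langle\xi_t,d_t\rangle\Big|+\Big\|\sum_{t=1}^Kt\xi_t\Big\|\right],\qquad\zeta=\frac{56Lr}{K^2}+\mathcal Z(\xi).$$

*Then all $y_t$ lie in $\mathbb B(c,r)$, and*

$$\phi(x)\le\phi(y)+2\zeta r\qquad\text{for all }y\in\mathbb B(c,r), \tag{8}$$

$$r\|v\|\le\phi(c)-\phi(x)+\zeta r, \tag{9}$$

$$\phi(y)\ge\phi(x)+\langle v,y-x\rangle-\zeta\,(2r+\|y-x\|)\qquad\text{for all }y\in\mathbb R^n. \tag{10}$$

*Proof.* The first claim follows from $\|d_t\|\le1$.

Let $\Phi_S(w)=\max_{\|d\|\le1}\{\langle w,d\rangle-\frac S2\|d\|^2\}$. This function is nonincreasing in $S$ and 1-Lipschitz in $w$. For $S>0$ it is $1/S$-smooth, with gradient equal to the maximizer. At $(S_{t-1},w_t)$ the vector $d_t$ is a maximizer.

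Put $a_t=t\|\hat g_t-\hat g_{t-1}\|$. Then

$$\begin{aligned}\Phi_{S_t}(\vartheta_t)&\le\Phi_{S_{t-1}}(w_t)+t\langle\hat g_t-\hat g_{t-1},d_t\rangle+\min\Big\{2a_t,\frac{a_t^2}{2S_{t-1}}\Big\}\\&\le\Phi_{S_{t-1}}(\vartheta_{t-1})+t\langle\hat g_t,d_t\rangle+3(S_t-S_{t-1}).\end{aligned}$$

Here the minimum is read as $2a_t$ when $S_{t-1}=0$. The second line uses $S_t-S_{t-1}\ge a_t^2/(2S_{t-1}+a_t)$ for $a_t>0$. Summing, and using $\Phi_S(w)\ge\|w\|-S/2$, gives

$$\sum_tt\langle\hat g_t,d_t\rangle\ge A\|v\|-\tfrac72S_K. \tag{11}$$

Write $\nabla_t=\nabla\phi(y_t)$ and $\Gamma^2=\sum_{t\ge2}t^2\|\nabla_t-\nabla_{t-1}\|^2$. Convexity and smoothness give

$$\phi(y_t)-\phi(y_{t-1})\le\langle\nabla_t,y_t-y_{t-1}\rangle-\frac1{2L}\|\nabla_t-\nabla_{t-1}\|^2 .$$

Multiply by $t(t-1)/2$ and sum. Since $\frac{t-1}2(y_t-y_{t-1})=c-rd_t-y_t$, we obtain

$$A\phi(x)\le\sum_tt\big[\phi(y_t)+\langle\nabla_t,c-rd_t-y_t\rangle\big]-\frac{\Gamma^2}{8L}.$$

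By convexity, for every $y$,

$$A\big(\phi(y)-\phi(x)\big)\ge\sum_tt\langle\nabla_t,y-c+rd_t\rangle+\frac{\Gamma^2}{8L}.$$

Now substitute $\nabla_t=\hat g_t-\xi_t$ and apply (11), together with

$$S_K\le\Gamma+Lr+2K\Big(\sum_{t=0}^K\|\xi_t\|^2\Big)^{1/2},\qquad\tfrac72r(\Gamma+Lr)-\frac{\Gamma^2}{8L}\le28Lr^2 .$$

The result is

$$\phi(y)\ge\phi(x)+r\|v\|+\langle v,y-c\rangle-\zeta\,(r+\|y-c\|).$$

Taking $y\in\mathbb B(c,r)$ gives (8), and taking $y=c$ gives (9). Using $\|x-c\|\le r$ gives (10). ∎

Say that a state $(x,v,r)$ has *certificate* $\zeta\ge0$ if (10) holds with $\phi=f$. The next lemma is the core of the analysis.

**Lemma 7.** *There are universal constants $\theta>0$ and $C_1\ge1$ with the following properties. Let $(x,v,r)$ have certificate $\zeta$, and put*

$$e=\|x-x^*\|,\qquad\Psi=\mu r+8C_1\|v\|+400C_1\zeta .$$

*(a) We have $\mu\operatorname{err}(x)\le\Psi$.*

*(b) Run Algorithm 3 with $4\le\mu\bar\eta\le2^\Lambda$. Let $\zeta_j$ and $\zeta'$ be the quantities from Lemma 6 for the calls in Lines 2 and 3, with objectives $f+(\omega_j-1)\langle v,\cdot\rangle$ and $f$. Suppose that, for some $Y\ge0$ and all $j$,*

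$$\zeta_j\le\theta\mu(R_j+e)+\omega_jY,\qquad\zeta'\le\theta\mu(r'+e)+Y. \tag{12}$$

*Then $(x',v',r')$ has certificate $\zeta'$, and its potential satisfies $\Psi'\le\Psi/2+CY$.*

*Proof.* Divide $f$, the vectors $v,v'$, the certificates and $Y$ by $\mu$, and multiply $\bar\eta$ by $\mu$. We may thus assume $\mu=1$. Write $\gamma=\|v\|$ and $\gamma'=\|v'\|$.

Inequality (10) at $y=x^*$ gives

$$e^2/2\le f(x)-f(x^*)\le(\gamma+\zeta)e+2\zeta r .$$

Hence $e\le2\gamma+3\zeta+r\le\Psi$. Substituting this back gives $f(x)-f(x^*)\le\Psi^2/2$, which proves (a).

Strong convexity implies $f(y)-f(x)\ge2\big(f(\frac{x+y}2)-f(x)\big)+\frac14\|y-x\|^2$. Applying (10) at the midpoint gives

$$f(y)\ge f(x)+\langle v,y-x\rangle+\tfrac14\|y-x\|^2-\zeta\,(4r+\|y-x\|). \tag{13}$$

The new certificate in (b) is supplied by Lemma 6. It remains to bound the potential.

*Step 1: the new radius is not too large.* Let $d=\|x^{(j)}-x\|$. Apply (8) to call $j$ with $y=x$, and combine it with (13) at $y=x^{(j)}$. This gives

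$$d^2/4\le(\omega_j\gamma+\zeta)d+4\zeta r+2\zeta_jR_j .$$

Solving for $d$ and using the arithmetic-geometric mean inequality, we get

$$\begin{aligned}4d&\le16(\omega_j\gamma+\zeta)+16\sqrt{\zeta r}+12\sqrt{\zeta_jR_j}\\&\le\frac{R_j}8+\frac r{16}+16\omega_j\gamma+1040\zeta+288\zeta_j .\end{aligned}$$

If $288\theta\le\frac18$, then (12) and $\omega_j\le j^2$ imply

$$R_{j-1}\le\frac{R_j}2+\frac r{16}+Cj^2(\gamma+\zeta+\theta e+Y).$$

Unroll this recursion, using $2^{-\Lambda}R_\Lambda\le\gamma$ and $\sum_jj^22^{-j}<\infty$. For a universal $C_1\ge1$ that does not depend on $\theta$, we obtain

$$r'=\frac r4+R_0\le\frac38r+C_1(\gamma+\zeta+\theta e+Y). \tag{14}$$

*Step 2: the slope decreases.* We claim that

$$\gamma'\le\frac\gamma4+17\zeta+33\theta(r'+e)+9Y. \tag{15}$$

If $r'=0$, then $r=0$ and $x'=x$. Also $v=0$, because $R_0\ge4^{-\Lambda}R_\Lambda$. The two certificates then give $\|\nabla f(x)\|\le\zeta$ and $\|v'-\nabla f(x)\|\le\zeta'$, so (15) holds.

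Now let $r'>0$ and put $\Delta=f(x)-f(x')$. By (9),

$$\gamma'\le\Delta/r'+\zeta' .$$

We bound $\Delta$ in two cases, using $r\le4r'$ and $\|x'-x\|\le r'$.

Suppose first that $r'\ge R_\Lambda$, so that $r'\ge4\gamma$. Then (13) gives

$$\Delta\le\gamma^2+17\zeta r'\le(\gamma/4+17\zeta)\,r' ,$$

and (15) follows.

Suppose instead that $r'<R_\Lambda$. Since $r'\ge R_0$, some index $j$ satisfies $R_{j-1}\le r'<R_j$. The radius update then forces

$$R_j\le4r',\qquad\|x^{(j)}-x\|\le r'/4 .$$

The point $x'$ lies in $\mathbb B(x,R_j)$. Inequality (8) holds for all points of that ball simultaneously, so it applies to call $j$ with $y=x'$:

$$\Delta+(\omega_j-1)\langle v,x-x'\rangle\le f(x)-f(x^{(j)})+(\omega_j-1)\langle v,x-x^{(j)}\rangle+8\zeta_jr' .$$

By (10), every $y\in\mathbb B(x,r')$ satisfies $f(x)-f(y)\le\langle v,x-y\rangle+9\zeta r'$. Use this with $y=x'$ on the left and with $y=x^{(j)}$ on the right. Dividing by $\omega_j$ gives

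$$\Delta\le\langle v,x-x^{(j)}\rangle+9\zeta r'+\frac{8\zeta_jr'}{\omega_j}\le\Big(\frac\gamma4+9\zeta+\frac{8\zeta_j}{\omega_j}\Big)r' .$$

By (12), $\zeta_j/\omega_j\le\theta(4r'+e)+Y$. This proves (15).

*Step 3: the potential contracts.* Add (14), $8C_1$ times (15), and $400C_1$ times the bound on $\zeta'$ in (12). We obtain

$$\Psi'\le\frac38r+3C_1\gamma+137C_1\zeta+C\theta(r'+e)+CY\le\frac38\Psi+C\theta(r'+e)+CY .$$

By (14) and $e\le\Psi$, we have $r'+e\le C(\Psi+Y)$. A sufficiently small universal $\theta$ therefore gives (b). ∎

### B.2 Proof of Theorem 1

Let $F_N=\mu\max_i\operatorname{err}(x_i)$, where $x_i$ is the output of agent $i$ in epoch $N$. We first prove that (5) implies

$$\|F_N\|_p\le C\mathcal E. \tag{16}$$

Put $U=2\kappa\delta_{\rm c}+\Xi$. Conditionally on any outcome of Stage I in $\mathcal A_1$, Lemma 5 gives

$$\|U\|_p\le Q^2\varepsilon_NG+Q^6s\le Q^7\mathcal E. \tag{17}$$

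In Steps 1–3 we condition on an outcome of Stage I in $\mathcal A_1\cap\mathcal A_2$. By Lemmas 1 and 3, $\operatorname{Max}_H$ is then exact. All agents therefore receive the same oracle replies and hold identical states in Stage III. By (5), Line 7 is executed, and every call to Algorithm 2 has $K\ge N/(4\nu\Lambda^3)$. Increasing $C_0$ makes $K/\sqrt\kappa$ larger than any prescribed constant.

*Step 1: the error of the shared oracle.* Consider a query $y$. By (6), the vector that an agent submits for mixing has norm at most

$$L\|y-x^{\rm c}\|+\delta_{\rm c}+\Xi\le L\|y-x^*\|+U .$$

The average of these vectors is $\nabla f(y)+\bar\xi$, where $\bar\xi$ is the mean of $mH$ fresh gradient errors. The reply is one agent's mixed vector. Lemma 3 therefore gives

$$\mathcal G(y)=\nabla f(y)+\bar\xi+\beta,\qquad\|\beta\|\le Q^{-7}\big(L\|y-x^*\|+U\big).$$

Given the past, $\bar\xi$ has mean zero, and by Lemma 2 its $p$th moment is at most $5s^p(mH)^{1-p}$.

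Consider a call with center $x$, radius $R$ and length $K$, and let $e=\|x-x^*\|$. The functional $\mathcal Z$ is subadditive, and $\mathcal Z(\beta)\le12\max_t\|\beta_t\|$. The quantity $\zeta$ of Lemma 6 for this call thus satisfies

$$\zeta\le\Big(\frac{56\kappa}{K^2}+\frac{12\kappa}{Q^7}\Big)\mu(R+e)+Z\le\theta\mu(R+e)+Z,\qquad Z=\mathcal Z(\bar\xi)+12Q^{-7}U. \tag{18}$$

The direction $d_t$ is determined before $\bar\xi_t$ is drawn, and $\|d_t\|\le1$. So Lemma 2 applies to the last two sums in $\mathcal Z(\bar\xi)$. For the first sum, use $(\sum_t\|\bar\xi_t\|^2)^{p/2}\le\sum_t\|\bar\xi_t\|^p$. Together with (17), this gives

$$\|Z\|_p\le Cs\,(mHK)^{1/p-1}+12\mathcal E. \tag{19}$$

*Step 2: the refinement loop.* Within $\operatorname{Refine}_k$, let $Z_{kj}$ belong to call $j$ and let $Z_k'$ belong to the final call. Since $HK_j\ge N/(2\omega_k\omega_j)$, inequality (19) gives

$$\|Z_{kj}\|_p\le C(\omega_k\omega_j)^{1-1/p}\mathcal E,\qquad\|Z_k'\|_p\le C\omega_k^{1-1/p}\mathcal E .$$

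By (18), condition (12) holds with $Y_k=\max\{Z_k',\max_jZ_{kj}/\omega_j\}$. Moreover,

$$\mathbb EY_k^p\le(C\mathcal E)^p\,\omega_k^{p-1}\Big(1+\sum_{j\le\Lambda}\frac1{\omega_j}\Big),\qquad\text{so}\qquad\|Y_k\|_p\le Ck\,\mathcal E .$$

By (6), the initial state $(x^{\rm c},0,0)$ has certificate $\delta_{\rm c}$. Lemma 3 gives $4\le\mu\bar\eta\le2^\Lambda$ and $2^{-\Lambda}\le Q^{-7}$. Apply Lemma 7 for $k=\Lambda,\dots,1$. The point $x$ after Line 7 satisfies

$$\mu\operatorname{err}(x)\le C2^{-\Lambda}\delta_{\rm c}+C\sum_{k=1}^\Lambda2^{-k}Y_k .$$

Minkowski's inequality and (17) now give $\|\mu\operatorname{err}(x)\|_p\le C\mathcal E$.

*Step 3: the safeguards.* Let $\bar\xi$ be the mean of the $Q$ gradient errors in Line 8. Lemma 2 gives $\|\bar\xi\|_p\le5\mathcal E$. The threshold in that line is at least $\frac4\mu(\|\nabla f(x^{\rm c})\|-\|\bar\xi\|)$. On the other hand, $\|x-x^{\rm c}\|\le\operatorname{err}(x)+\|\nabla f(x^{\rm c})\|/\mu$. If Line 8 resets $x$, it follows that

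$$\mu\operatorname{err}(x^{\rm c})\le\|\nabla f(x^{\rm c})\|\le\tfrac13\big(\mu\operatorname{err}(x)+4\|\bar\xi\|\big).$$

By (5), $2^N\ge2\sqrt\kappa\,\|x^0-x^*\|$. If Line 9 resets $x$, then

$$\operatorname{err}(x)\ge\|x-x^*\|\ge\sqrt\kappa\,\|x^0-x^*\|\ge\operatorname{err}(x^0).$$

So Line 9 never increases the error. This proves (16) conditionally on $\mathcal A_1\cap\mathcal A_2$.

*Step 4: failed calibration.* On $\mathcal A_1\setminus\mathcal A_2$ the agents may hold different points in Stage III. They still share $\Lambda$, $H$, $x^{\rm c}$ and the threshold in Line 8, because $\operatorname{Max}_b$ and $\operatorname{Max}_N$ are exact. After Line 8, every agent is within $\bar\eta(\delta_{\rm c}+\Xi)$ of $x^{\rm c}$. By (3) and (6),

$$F_N\le\sqrt\kappa\,(1+2N^2)\,U\le3Q^3U .$$

The conditional bound (17) and Lemma 3 give $\|F_N\mathbf 1_{\mathcal A_1\setminus\mathcal A_2}\|_p\le6\mathcal E$.

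On $\mathcal A_1^c$, every output lies in $\mathbb B(x^0,2^N)$, so $F_N\le\mu\sqrt\kappa\,2^{N+1}$. Lemma 3 and (5) give

$$\|F_N\mathbf 1_{\mathcal A_1^c}\|_p\le16m\sqrt\kappa\,2^{-N}s\le s/Q\le\mathcal E .$$

This completes the proof of (16).

*Step 5: from epochs to iterations.* Epoch $N$ ends before iteration $200N$. Hence the last epoch completed by iteration $T$ has $N>T/400$. Write $N=t\nu\sqrt\kappa$. Then

$$\ln^4Q\le8\ln^4(2m\nu\kappa)+8\ln^4t .$$

So $T\ge T_0$ implies (5) for this epoch and all later ones, provided the constant in $T_0$ is large enough. Theorem 1 follows from (16). ∎

### B.3 Proof of Theorem 2

Let $N$ be the last epoch completed by iteration $T$. Every iterate with $t\ge T$ is an output of an epoch $2^kN$ with $k\ge0$. By (16) with $p=2$,

$$\mu^2\,\mathbb E\Big[\sup_{t\ge T}\max_i\operatorname{err}(x_i^t)^2\Big]\le\sum_{k\ge0}\mathbb EF_{2^kN}^2\le C\sum_{k\ge0}\Big(\varepsilon_N^{2^{k+1}}G^2+\frac{s^2}{2^kmN}\Big).$$

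By (5), $\varepsilon_N\le\frac12$, so the last sum is at most $C(\varepsilon_N^2G^2+s^2/(mN))$. The stated bounds follow from $N>T/400$ and (3). The supremum is nonincreasing in $T$ and its expectation tends to zero, so it tends to zero almost surely. ∎

### B.4 Proof of Corollary 1

We have $f(x)-f(x^*)=\frac\mu2\operatorname{err}(x)^2$. Making each of the two resulting terms in Theorem 2 at most $\epsilon/2$ gives the iteration count.

For the second claim, take $M=\lceil(1-\rho)^{-1/2}\rceil$, so that $\nu=1$. Take also $|\mathcal B|=1+\lfloor\sigma^2/(\mu m\epsilon T_\epsilon)\rfloor$. Then $T=\mathcal O(T_\epsilon)$, and each agent uses at most $|\mathcal B|T$ samples and $MT$ rounds. ∎

### B.5 Proof of Proposition 1

Let $n=1$, $\pi=1/(2mT)$ and $a=s/(2\pi^{1/p})$. For a sign $\varsigma\in\{-1,1\}$, define

$$f_i(x)=\frac\mu2x^2-\varsigma a\pi x,\qquad g_i(x)=\mu x-\varsigma aB,$$

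where $B$ is a fresh Bernoulli variable with mean $\pi$. The oracle is unbiased, and its error has $L^p$ norm at most $2a\pi^{1/p}=s$. The minimizer is $x^*=\varsigma a\pi/\mu$.

With probability at least $\frac12$, all $mT$ Bernoulli variables vanish. Conditionally on this event, the law of the output does not depend on $\varsigma$. For one of the two signs, the conditional expected error is therefore at least $a\pi/\mu$. For that sign,

$$\mathbb E|x-x^*|\ge\frac{a\pi}{2\mu}=\frac{s\,\pi^{1-1/p}}{4\mu}\ge\frac s{6\mu(mT)^{1-1/p}} .$$

∎
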